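\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,dsfont,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fn}{\mathbf{F}_{\omega,n}}
\newcommand{\An}{A_{\omega,n}}
\newcommand{\VI}{\mathrm{VI}}

\begin{document}

\title{A Midpoint Proof of Solution Consistency for Offline Learning in Games with Expectation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic multiplayer games in which each player learns a decision function from a fixed dataset, subject to an expectation constraint.
Huang and Hu used large deviations and degree theory to prove that the learned solution converges almost surely to the true one.
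We give an elementary proof of their theorem under the same assumptions.
The midpoint of the two solutions, moved slightly toward a strictly feasible point, is feasible for both the true and the empirical problem.
Testing both variational inequalities at this one point bounds the error explicitly, and the strong law of large numbers completes the proof.
\end{abstract}

\section{Introduction}
In many games under uncertainty, players observe side information before they act, so a strategy is a function from observations to decisions.
Huang and Hu \cite{huang} studied how to learn such functions offline when every player must also respect a constraint in expectation.
The true solution and the learned one solve two variational inequalities (VIs).
The main result \cite[Thm.~3]{huang} states that the learned solution converges almost surely (a.s.) to the true one as the dataset grows.

If the two VIs had the same feasible set, one could insert each solution into the other's inequality and add.
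Here the constraints are sampled too, and each solution may be infeasible for the other problem.
The proof in \cite{huang} handles this by passing to normal maps.
It combines uniform large deviation bounds, continuity of projections under set convergence, and two homotopy arguments for the topological degree.

\textit{Contributions: }
We prove \cite[Thm.~3]{huang} in full by inserting the same point into both inequalities.
One line of convexity shows that the point is feasible for both, and adding the inequalities gives an error bound.
No convergence of sets, distance between sets, subsequence, or multiplier enters the argument.
The pseudo-gradient has to be approximated at only one point.
Besides basic properties of Euclidean projection, the outside results used are the strong law of large numbers and, for the existence of solutions, the contraction principle.
The bound also supplies a convergence rate, which \cite[Thm.~3]{huang} does not.

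\textit{Related Work: }
Perturbation of the feasible set of a monotone VI is a classical subject.
Mosco \cite{mosco} deduced convergence of solutions from convergence of the sets by extracting and identifying limit points.
Falk \cite{falk} and Doktor and Ku\v{c}era \cite{doktor} obtained quantitative results.
Closest to our argument are Falk's estimate for linear operators and its extension to perturbed operators by Banz et al.\ \cite[Thm.~1]{banz}, which use two comparison points, one in each feasible set.
The shortest route to \cite[Thm.~3]{huang} that we know from these tools has three steps: a uniform law of large numbers, Robinson's error bound \cite{robinson} to control the distance from each feasible set to the other, and a nonlinear version of the two-point estimate.
Making the two points coincide merges the last two steps into one computation.

The individual devices are not new.
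Moving toward a Slater point is the idea behind \cite{robinson}.
Testing two inequalities at a corrected midpoint is borrowed from the uniqueness proof for weak solutions of parabolic VIs \cite[Ch.~2]{lions}, where the correction restores regularity in time.
Measuring the operator error only at the true solution is usual under strong monotonicity; see \cite{dafermos} and, for sampled problems on a fixed set, \cite[Lemma~A.1]{areces}.
Wang and Ahmed \cite{wang} enclosed the empirical feasible set between tightened and relaxed true sets, and our sampling arguments are standard \cite{shapiro}.

\textit{Notations}:
We write $[n]=\{1,\ldots,n\}$ and use $[v_i]_{i\in[n]}$ for a stacked vector.
The norm $\norm{\cdot}$ and the inner product are Euclidean, and $P_C$ is the projection onto a closed convex set $C$.
A $\delta$-net of a set is a subset that comes within distance $\delta$ of each of its points.
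Table~\ref{tab:symbol} lists the main symbols, which follow \cite{huang}.

\begin{table}
\centering
\begin{tabular}{lcc}
\toprule
Object & True & Finite-sample \\
\midrule
Regularized pseudo-gradient & $\mathbb{F}$ & $\Fn$ \\
Constraint function of player $i$ & $\mathds{h}^i$ & $\mathbf{h}^i_{\omega,n}$ \\
Feasible set & $\mathbb{A}$ & $\An$ \\
Solution & $\ba_\star$ & $\ba_{\omega,n}$ \\
\bottomrule
\end{tabular}
\caption{Symbols for the Two Problems}
\label{tab:symbol}
\end{table}

\section{Problem Setup and Preliminaries}

\subsection{The Game and Its Finite-Sample Approximation}
There are $N$ players, an observed random variable $X\in\mathcal{X}\subseteq\R^{n_x}$, and an unobserved one $Y\in\mathcal{Y}\subseteq\R^{n_y}$.
Fix a continuous map $\Phi:\mathcal{X}\to\R^d$ and constants $R,\lambda>0$.
Player $i$ chooses $a^i\in\R^d$ with $\norm{a^i}\le R$, which determines the decision function $\hat z^i(x)=\ip{a^i}{\Phi(x)}$.
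The profile $\ba=[a^i]_{i\in[N]}$ thus ranges over the compact convex set
\[
K\coloneqq\{\ba\in\R^{Nd}\mid \norm{a^i}\le R,\ \forall i\in[N]\},
\]
whose diameter is $D\coloneqq 2R\sqrt N$.
Write $\hat z_{\ba}(x)=[\hat z^i(x)]_{i\in[N]}$.

Player $i$ has a real-valued cost $J^i(z^i;y,z^{-i})$, where $z^{-i}$ collects the other players' decisions, and a real-valued constraint function $h^i(z^i;y)$.
The player seeks to minimize $\mathbb{E}[J^i(\hat z^i(X);Y,\hat z^{-i}(X))]+\frac\lambda2\norm{a^i}^2$ subject to $\mathbb{E}[h^i(\hat z^i(X);Y)]\le0$.
With $F(z;y)\coloneqq[\partial_{z^i}J^i(z^i;y,z^{-i})]_{i\in[N]}$ and $\otimes$ the Kronecker product, set
\begin{align*}
\mathbf{F}(\ba;x,y)&\coloneqq F(\hat z_{\ba}(x);y)\otimes\Phi(x),\\
\mathbf{h}^i(a^i;x,y)&\coloneqq h^i(\ip{a^i}{\Phi(x)};y).
\end{align*}

The data $(X^k,Y^k)_{k\ge1}$ are i.i.d.\ copies of $(X,Y)$ on a probability space $(\Omega,\mathcal{F},\mathbb{P})$.
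The true maps and their approximations along the sample path $\omega$ are
\begin{align*}
\mathbb{F}(\ba)&\coloneqq\mathbb{E}[\mathbf{F}(\ba;X,Y)]+\lambda\ba,\\
\Fn(\ba)&\coloneqq\tfrac1n\textstyle\sum_{k\in[n]}\mathbf{F}(\ba;X^k_\omega,Y^k_\omega)+\lambda\ba,\\
\mathds{h}^i(a^i)&\coloneqq\mathbb{E}[\mathbf{h}^i(a^i;X,Y)],\\
\mathbf{h}^i_{\omega,n}(a^i)&\coloneqq\tfrac1n\textstyle\sum_{k\in[n]}\mathbf{h}^i(a^i;X^k_\omega,Y^k_\omega).
\end{align*}
For $\varepsilon\in\R$, let
\begin{align*}
\mathbb{A}_\varepsilon&\coloneqq\{\ba\in K\mid\mathds{h}^i(a^i)\le\varepsilon,\ \forall i\in[N]\},\qquad \mathbb{A}\coloneqq\mathbb{A}_0,\\
\An&\coloneqq\{\ba\in K\mid\mathbf{h}^i_{\omega,n}(a^i)\le0,\ \forall i\in[N]\}.
\end{align*}

\subsection{Standing Assumptions and Solution Concept}
Let $\kappa\coloneqq\sup_{x\in\mathcal{X}}\norm{\Phi(x)}$, so that each player's decisions range over $\mathcal{Z}\coloneqq[-\kappa R,\kappa R]$.
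The four assumptions below are those of \cite{huang}.
As there, measurability in $y$ is understood.

\begin{assumption}\label{asp:set}
Both $\mathcal{X}$ and $\mathcal{Y}$ are compact, and each $J^i$ is continuously differentiable in $z^i$.
\end{assumption}

\begin{assumption}\label{asp:cont}
The maps $F(\cdot;y)$ on $\mathcal{Z}^N$ and $h^i(\cdot;y)$ on $\mathcal{Z}$ have Lipschitz constants $L_F$ and $L_h$ independent of $y$.
At some $z\in\mathcal{Z}^N$, the maps $F(z;\cdot)$ and $h^i(z^i;\cdot)$ are bounded on $\mathcal{Y}$.
\end{assumption}

\begin{assumption}\label{asp:mono}
Each $h^i(\cdot;y)$ is convex, and $\ip{F(z;y)-F(z';y)}{z-z'}\ge0$ for all $z,z'\in\mathcal{Z}^N$ and $y\in\mathcal{Y}$.
\end{assumption}

\begin{assumption}\label{asp:feasib}
The set $\mathbb{A}_{-\varepsilon_h}$ is nonempty for some $\varepsilon_h>0$.
\end{assumption}

By Assumptions~\ref{asp:set} and~\ref{asp:cont}, $\mathbf{F}(\cdot;x,y)$ and $\mathbf{h}^i(\cdot;x,y)$ are uniformly bounded and have Lipschitz constants $\kappa^2L_F$ and $\kappa L_h$.
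By Assumption~\ref{asp:mono}, $\mathbf{h}^i(\cdot;x,y)$ is convex and, with $z=\hat z_{\ba}(x)$ and $z'=\hat z_{\ba'}(x)$,
\begin{multline*}
\ip{\mathbf{F}(\ba;x,y)-\mathbf{F}(\ba';x,y)}{\ba-\ba'}\\
=\ip{F(z;y)-F(z';y)}{z-z'}\ge0.
\end{multline*}
Averaging preserves these properties.
Hence there are constants $L\ge\lambda$ and $M>0$, independent of $\omega$ and $n$, such that on $K$:
\begin{itemize}
\item[(P1)] $\mathbb{F}$, $\Fn$, $\mathds{h}^i$, and $\mathbf{h}^i_{\omega,n}$ are $L$-Lipschitz and bounded in norm by $M$;
\item[(P2)] $\mathds{h}^i$ and $\mathbf{h}^i_{\omega,n}$ are convex;
\item[(P3)] each $G\in\{\mathbb{F},\Fn\}$ is $\lambda$-strongly monotone, that is, $\ip{G(\ba)-G(\ba')}{\ba-\ba'}\ge\lambda\norm{\ba-\ba'}^2$.
\end{itemize}
In particular, $\mathbb{A}_\varepsilon$ and $\An$ are closed and convex.

A point $u\in C$ solves $\VI(C,G)$ if $\ip{G(u)}{c-u}\ge0$ for all $c\in C$.
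The following fact is classical, and Appendix~A recalls its proof by contraction \cite{stampacchia}.

\begin{lemma}\label{le:exist}
Under Assumptions~\ref{asp:set}--\ref{asp:mono}, let $C\subseteq K$ be nonempty, closed, and convex, and let $G\in\{\mathbb{F},\Fn\}$.
Then $\VI(C,G)$ has exactly one solution.
\end{lemma}

Since $\mathbb{A}\ne\varnothing$ by Assumption~\ref{asp:feasib}, $\VI(\mathbb{A},\mathbb{F})$ has a unique solution $\ba_\star$.
Its decision function $\hat z_{\ba_\star}$ is the critical point of the game in the sense of \cite{huang}.
When $\An\neq\varnothing$, we write $\ba_{\omega,n}$ for the solution of $\VI(\An,\Fn)$.

\section{Almost Sure Results for Finite-Sample Approximations}
For $\varepsilon>0$, let $E_n(\varepsilon)$ be the set of $\omega$ such that
\begin{equation}\label{eq:good}
\norm{\Fn(\ba_\star)-\mathbb{F}(\ba_\star)}\le\varepsilon,\qquad
\mathbb{A}_{-\varepsilon}\subseteq\An\subseteq\mathbb{A}_\varepsilon.
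\end{equation}
Let $\Omega_0$ consist of the paths that, for each $\varepsilon>0$, belong to $E_n(\varepsilon)$ for all large $n$.

The theorem of \cite{huang} is stated on a set defined by stronger requirements.
Fix $\varepsilon_\diamond>0$ and $0<\alpha<1/2$, and put $\varepsilon_n=\varepsilon_\diamond n^{-\alpha}$.
Let $\mathscr{E}_n$ be the set of $\omega\in E_n(\varepsilon_n)$ for which $\norm{\Fn-\mathbb{F}}<\varepsilon_n$ everywhere on $K$.
Let $\tilde\Omega$ consist of the paths that belong to $\mathscr{E}_n$ for all large $n$.\footnote{In \cite{huang}, $\mathbb{A}_\varepsilon$ is printed with open balls, which we read as closed. The literal reading is also covered. For $\varepsilon>\varepsilon_n$, our $\mathbb{A}_{-\varepsilon}$ lies in the closure of the open-ball version of $\mathbb{A}_{-\varepsilon_n}$, and $\An$ is closed, so $\mathscr{E}_n\subseteq E_n(\varepsilon)$ still holds.}

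\begin{theorem}\label{thm:as}
Under Assumptions~\ref{asp:set}--\ref{asp:feasib}, $\tilde\Omega\subseteq\Omega_0$, and almost every $\omega$ belongs to $\Omega_0$.
\end{theorem}

This is all the probability that consistency requires.
It follows from the strong law of large numbers, as shown in Appendix~A.

\section{Solution Consistency Analysis for Finite-Sample Approximations}

\subsection{Solution Analysis via a Common Test Point}
Our main theorem contains \cite[Thm.~3]{huang}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asp:set}--\ref{asp:feasib}, let $\omega\in\Omega_0$ and let $\mathcal{N}$ be any neighborhood of $\ba_\star$.
For all large $n$, $\VI(\An,\Fn)$ has a unique solution $\ba_{\omega,n}$, and $\ba_{\omega,n}\in\mathcal{N}$.
In particular,
\[
\lim_{n\to\infty}\norm{\ba_{\omega,n}-\ba_\star}=0
\]
holds almost surely, and it holds for every $\omega\in\tilde\Omega$.
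\end{theorem}

The theorem rests on one deterministic estimate.
Under \eqref{eq:good}, the midpoint of $\ba_\star$ and $\ba_{\omega,n}$ violates the true constraints by at most $\varepsilon$.
A step of order $\varepsilon$ toward a point of $\mathbb{A}_{-\varepsilon_h}$ brings it into $\mathbb{A}_{-\varepsilon}$, where both VIs apply.

\begin{lemma}\label{le:mid}
Under Assumptions~\ref{asp:set}--\ref{asp:feasib}, let $0<\varepsilon\le\varepsilon_h/2$ and $\omega\in E_n(\varepsilon)$.
Then $\An\ne\varnothing$ and
\begin{equation}\label{eq:bound}
\norm{\ba_{\omega,n}-\ba_\star}^2\le\frac{D}{\lambda}\Big(1+\frac{8M}{\varepsilon_h}\Big)\varepsilon.
\end{equation}
\end{lemma}

Lemma~\ref{le:mid} and Theorem~\ref{thm:main} are proved in Appendix~B.

\subsection{Rate of Convergence}
Taking $\varepsilon=\varepsilon_n$ in \eqref{eq:bound} gives a rate on $\tilde\Omega$.
That this smaller set also has full probability is \cite[Thm.~1]{huang}.
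Theorem~\ref{thm:main} does not use this fact, but Appendix~C reproves it so that the rate is self-contained as well.

\begin{proposition}\label{prop:rate}
Under Assumptions~\ref{asp:set}--\ref{asp:feasib}, almost every $\omega$ belongs to $\tilde\Omega$, and $\norm{\ba_{\omega,n}-\ba_\star}=O(n^{-\alpha/2})$ for every $\omega\in\tilde\Omega$.
\end{proposition}

\section{Conclusion}
Consistency of offline learning in regularized monotone games with convex expectation constraints follows from testing the true and the empirical VI at one common point.
The resulting estimate uses only convexity, strict feasibility, boundedness, and strong monotonicity.
Its proof is therefore unchanged for several constraints per player or for coefficients in a Hilbert space.
Finite dimensionality enters only through the finite nets in the sampling step.
We do not claim that the rate in Proposition~\ref{prop:rate} is optimal.

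\section*{Appendix}

\subsection*{A. Proofs for Existence and Almost Sure Results}

\begin{proof}[Proof of Lemma~\ref{le:exist}]
Let $\gamma=\lambda/L^2$.
The solutions of $\VI(C,G)$ are the fixed points of $T:C\to C$, $T(u)=P_C(u-\gamma G(u))$.
Since $P_C$ is nonexpansive, (P1) and (P3) give
\[
\norm{T(u)-T(v)}^2\le(1-2\gamma\lambda+\gamma^2L^2)\norm{u-v}^2.
\]
The factor equals $1-\lambda^2/L^2<1$, so $T$ has exactly one fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
We have $\mathscr{E}_n\subseteq E_n(\varepsilon)$ once $\varepsilon_n<\varepsilon$, so $\tilde\Omega\subseteq\Omega_0$.

For each $j\ge1$, choose a finite $(1/j)$-net $K_j$ of $K$.
By the strong law of large numbers, almost surely $\Fn(\ba_\star)\to\mathbb{F}(\ba_\star)$ and $\mathbf{h}^i_{\omega,n}(a^i)\to\mathds{h}^i(a^i)$ for all $i$ and all $\ba$ in the countable set $\bigcup_jK_j$.
For such $\omega$, (P1) gives
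\[
\limsup_{n\to\infty}\ \sup_{\ba\in K,\,i\in[N]}\abs{\mathbf{h}^i_{\omega,n}(a^i)-\mathds{h}^i(a^i)}\le 2L/j
\]
for every $j$, so the supremum tends to zero.
Whenever it is at most $\varepsilon$, the inclusions in \eqref{eq:good} hold.
Hence $\omega\in\Omega_0$.
\end{proof}

\subsection*{B. Proofs for Solution Analysis}

\begin{proof}[Proof of Lemma~\ref{le:mid}]
Pick $s\in\mathbb{A}_{-\varepsilon_h}$.
Then $s\in\mathbb{A}_{-\varepsilon}\subseteq\An$, so $\An\ne\varnothing$.
Write $u=\ba_\star$ and $v=\ba_{\omega,n}$, and set
\[
m=\frac{u+v}{2},\qquad t=\frac{2\varepsilon}{\varepsilon_h}\le1,\qquad c=m+t(s-m).
\]
Both $u$ and $v$ lie in the convex set $\mathbb{A}_\varepsilon$, hence so does $m$.
Thus $c\in K$ and, by (P2),
\[
\mathds{h}^i(c^i)\le(1-t)\varepsilon-t\varepsilon_h\le-\varepsilon,\qquad\forall i\in[N].
\]
So $c\in\mathbb{A}_{-\varepsilon}\subseteq\mathbb{A}\cap\An$.
Test both VIs at $c$ and add:
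\begin{align*}
0&\le\ip{\mathbb{F}(u)}{c-u}+\ip{\Fn(v)}{c-v}\\
&=\tfrac12\ip{\mathbb{F}(u)-\Fn(v)}{v-u}\\
&\qquad+t\ip{\mathbb{F}(u)+\Fn(v)}{s-m}\\
&\le\tfrac12\big(\varepsilon D-\lambda\norm{v-u}^2\big)+2tMD.
\end{align*}
In the last step, replacing $\mathbb{F}(u)$ by $\Fn(u)$ in the first inner product costs at most $\varepsilon D$ by \eqref{eq:good}, after which (P3) applies.
The second inner product is at most $2MD$ by (P1).
Therefore $\lambda\norm{v-u}^2\le\varepsilon D+4tMD$, which is \eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\varepsilon\in(0,\varepsilon_h/2]$ so small that \eqref{eq:bound} forces $\ba_{\omega,n}\in\mathcal{N}$.
Since $\omega\in E_n(\varepsilon)$ for all large $n$, Lemmas~\ref{le:exist} and~\ref{le:mid} give the first assertion.
The second follows from Theorem~\ref{thm:as}.
\end{proof}

\subsection*{C. Proof for the Rate of Convergence}

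\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $e_n$ be a fixed coordinate of $\Fn-\mathbb{F}$ or one of the functions $\mathbf{h}^i_{\omega,n}-\mathds{h}^i$.
By (P1), $e_n$ is $2L$-Lipschitz on $K$, and each $e_n(\ba)$ is the centered average of $n$ i.i.d.\ variables with values in $[-M,M]$.
For such an average, Hoeffding's inequality \cite{hoeffding} states that
\[
\mathbb{P}\{\abs{e_n(\ba)}\ge\delta\}\le2\exp\big(-n\delta^2/(2M^2)\big),\qquad\delta>0.
\]
Fix $\beta\in(\alpha,1/2)$.
Form a $(1/n)$-net of $K$ with $O(n^{Nd})$ points by taking a grid of cubes of diameter $1/n$ and one point of $K$ from each cube that meets $K$.
The probability that $\abs{e_n}\ge n^{-\beta}$ somewhere on the net is $O\big(n^{Nd}\exp(-n^{1-2\beta}/(2M^2))\big)$, which is summable.
By the Borel--Cantelli lemma, almost surely
\[
\sup\nolimits_K\abs{e_n}\le n^{-\beta}+2L/n=o(\varepsilon_n)
\]
for all large $n$.
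Applying this to the $Nd+N$ choices of $e_n$ shows that almost every $\omega$ belongs to $\tilde\Omega$.
The rate is Lemma~\ref{le:mid} with $\varepsilon=\varepsilon_n$.
\end{proof}

\end{document}
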